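# A Dichotomy for Decentralized Quasi-Newton Methods in Dual Formulations of Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much ill-conditioning can be removed from the dual of a consensus problem by a curvature matrix that, as in the D-BFGS method of Eisen, Mokhtari, and Ribeiro, is a sum of positive semidefinite neighborhood blocks. For variables in $\mathbb R^p$ the worst case is all or nothing. If every $p+1$ nodes are within two hops of a common node, the Newton step itself has this form. On every other network there are quadratic objectives with condition number $\kappa$ on which any such method with stable steps needs $\Omega(\kappa)$ iterations, however it chooses its blocks. For individual instances we identify a number $\kappa_{\rm loc}$ that limits the whole class, and we determine the exact growth rate of its worst case on every network. We then introduce a globally convergent secant method whose asymptotic rate is set by $\kappa_{\rm loc}$ instead of $\kappa$, with no local curvature assumption. For random ridge regression on a cycle, $\kappa_{\rm loc}$ is shown to have four regimes.

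## I. Introduction

A network of $n$ nodes, in which node $a$ knows only a strongly concave function $f_a:\mathbb R^p\to\mathbb R$ and talks only to adjacent nodes, has to find

$$\tilde x^*:=\operatorname*{argmax}_{\tilde x\in\mathbb R^p}\ \sum_{a=1}^n f_a(\tilde x).\tag{1}$$

Gradient descent on the dual of (1) is decentralized, but it slows down in proportion to the condition number $\kappa$. The D-BFGS method [1], [2] therefore multiplies the dual gradient by a sum of positive semidefinite blocks, one for each neighborhood, and fits every block to a secant condition.

D-BFGS is faster than dual descent in experiments. Its analysis, like those of later decentralized quasi-Newton methods [3]–[5], rests on uniform eigenvalue bounds and does not show that the learned curvature removes any conditioning. Provable gains are known with a central server [6], with statistically similar functions [7], and with Hessians shared across the network [8]. The black-box lower bound of order $\sqrt\kappa$ in [9] uses high-dimensional functions. None of these results says what neighborhood blocks can achieve. The goal of this paper is to answer that question for every network and dimension, and to give a secant method that realizes the answer.

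The closest tools come from subspace correction. Our $\kappa_{\rm loc}$ is the stable splitting constant [10] of the neighborhood decomposition, and it controls randomized iterations with exact block solves [11]. For one given family of nearly singular matrices, such a constant stays bounded under a kernel condition [12], and Bhattacharjee [13] shows that it otherwise grows linearly with a computable slope. We take the worst case over all local Hessians. The criterion then becomes a property of the graph, and in the bounded case the Newton step is reproduced exactly. For scalar weights on a complete graph, this exact representation appears in [14]. A qualitative relative of our criterion arises in economics, where the number of goods bounds the size of the trading groups needed for Pareto optimality [15], [16].

We first describe the class of updates that contains D-BFGS (Section II). We then prove a lower bound for the class and the dichotomy between networks (Section III). Nodewise BFGS is introduced next (Section IV) and shown to meet the lower bound up to the accuracy logarithm and an additive learning cost (Section V). To our knowledge, it is the first secant method confined to neighborhoods that is proved to compete with the best neighborhood preconditioner. We evaluate $\kappa_{\rm loc}$ for ridge regression (Section VI) and end with what remains open (Section VII).

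## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected symmetric graph with $n\ge2$ nodes. We call $x=[x_1;\dots;x_n]\in\mathbb R^{np}$ *constant* on a set of nodes if its blocks agree there. For a symmetric matrix $W$ we write $W[x]:=x^TWx$, and $\|x\|_W^2:=W[x]$ when $W\succ0$.

**Assumption 1.** Each $f_a$ is twice differentiable, satisfies $\mu I\preceq-\nabla^2f_a\preceq LI$ with $\mu>0$, and has an $M$-Lipschitz Hessian. We set $\kappa:=L/\mu$.

As in [1], attach a multiplier $\lambda_{ab}$ to the constraint $x_a=x_b$ for each $(a,b)\in\mathcal E$, and let $(Ax)_{ab}:=x_a-x_b$. The dual function depends on $\lambda$ only through $y:=A^T\lambda$, which ranges over $\mathcal Y:=\{y:\sum_ay_a=0\}$. It equals

$$\Phi(y):=\sum_a\phi_a(y_a),\qquad \phi_a(y_a):=\max_{x_a}\ f_a(x_a)+y_a^Tx_a.\tag{2}$$

The maximizers in (2) form the vector $x=\nabla\Phi(y)$, and the gradient with respect to $\lambda$ is $g=Ax$. Since $\nabla^2\phi_a(y_a)=(-\nabla^2f_a(x_a))^{-1}$, the function $\Phi$ is $1/L$-strongly convex and its gradient is $1/\mu$-Lipschitz. At the minimizer $y^*$ of $\Phi$ on $\mathcal Y$, the gradient is $x^*=[\tilde x^*;\dots;\tilde x^*]$. The dual error $e:=\Phi(y)-\Phi(y^*)$ satisfies [1, Appendix]

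$$\tfrac\mu2\|x-x^*\|^2\le e.\tag{3}$$

### A. Decentralized curvature matrices

With its step size and regularization absorbed into the blocks, D-BFGS is the iteration $\lambda(t+1)=\lambda(t)-\sum_iH^i(t)g(t)$. Here $H^i(t)\succeq0$ is supported on the multipliers kept by node $i$ and its neighbors.

These multipliers belong to edges that form a connected graph on the set $V_i$ of nodes within two hops of $i$. We call $V_i$ the *view* of $i$ and set $\omega:=\max_i|V_i|$. Note that $a\in V_i$ if and only if $i\in V_a$.

Call a matrix *$i$-local* if it is positive semidefinite and annihilates every vector that is constant on $V_i$. The matrix $W^i=A^TH^iA$ is $i$-local. Conversely, let $A_i$ consist of the rows of $A$ on which $H^i$ may be supported. Its kernel is the set of vectors constant on $V_i$, so every $i$-local $W^i$ arises from the block $(A_i^+)^TW^iA_i^+$.

Call $W$ *decentralized* if $W=\sum_iW^i$ with $i$-local summands. Our object of study is the class of all iterations

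$$y(t+1)=y(t)-W(t)x(t),\qquad W(t)\ \text{decentralized}.\tag{4}$$

Let $Q_a:=-\nabla^2f_a(\tilde x^*)$ and $Q:=\operatorname{diag}(Q_1,\dots,Q_n)$. For a set of nodes $V$, define the symmetric matrix $N_V$ by

$$N_V[x]:=\min_{z\in\mathbb R^p}\sum_{a\in V}\|x_a-z\|_{Q_a}^2.\tag{5}$$

If $z$ is the minimizer, then $(N_Vx)_a=Q_a(x_a-z)$ for $a\in V$, and these blocks sum to zero. Thus, for quadratic functions, $-N_Vx$ is the best step in $\mathcal Y$ supported on $V$. We write

$$N:=N_{\mathcal V},\qquad N_i:=N_{V_i},\qquad S:=\sum_iN_i.$$

Newton's method corresponds to $W=N$. The condition number $\operatorname{cond}(W)$ of the preconditioned dual problem is the ratio of the largest to the smallest value of $W[x]/N[x]$ over nonconstant $x$. Subtracting a constant from $x$ and applying Cauchy–Schwarz gives

$$(s^Tx)^2\le\|s\|_{Q^{-1}}^2\,N[x]\qquad\text{for all }s\in\mathcal Y.\tag{6}$$

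We define the *neighborhood condition number* as

$$\kappa_{\rm loc}:=\max_{x\text{ nonconstant}}\ \frac{N[x]}{S[x]}.\tag{7}$$

When all $Q_a=I$, the form $S$ becomes

$$D[x]:=\sum_i\min_z\sum_{a\in V_i}\|x_a-z\|^2=\sum_i\frac1{|V_i|}\sum_{\{a,b\}\subseteq V_i}\|x_a-x_b\|^2.\tag{8}$$

This is the form of an $n\times n$ weighted Laplacian $D$, applied to each coordinate. Let $\chi$ be the reciprocal of its smallest nonzero eigenvalue. Comparing each $Q_a$ with $\mu I$ and $LI$ gives $\kappa_{\rm loc}\le\kappa\chi$. On networks of bounded degree, $\kappa\chi$ is the order of the worst-case condition number of plain dual descent.

## III. Limits of Decentralized Curvature

A block that is bounded by the global Newton matrix is also bounded by the Newton matrix of its own view. The same mechanism makes block Jacobi preconditioning nearly optimal [17].

**Lemma 1.** If $W^i$ is $i$-local and $W^i\preceq cN$, then $W^i\preceq cN_i$. Moreover, $S\preceq\omega N$.

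*Proof:* Given $x$, let $z$ attain (5) for $V_i$. Put $x'_a=x_a-z$ on $V_i$ and $x_a'=0$ elsewhere. Then $x-x'$ is constant on $V_i$, so

$$W^i[x]=W^i[x']\le cN[x']\le c\|x'\|_Q^2=cN_i[x].$$

For the second claim, use the minimizer of $N[x]$ in every view. Each node lies in at most $\omega$ views. ∎

Let $\mathcal U:=Q^{-1}\mathcal Y$. Every vector differs from an element of $\mathcal U$ by a constant, and $N[u]=\|u\|_Q^2$ on $\mathcal U$. We can therefore fix $w\in\mathcal U$ with $\|w\|_Q=1$ and $S[w]=1/\kappa_{\rm loc}$.

**Theorem 1.** Consider problem (1) with quadratic functions.

1. The smallest value of $\operatorname{cond}(W)$ over decentralized $W$ lies between $\kappa_{\rm loc}$ and $\omega\kappa_{\rm loc}$.
2. Start (4) at $y(0)=y^*+Qw$. Let the matrices be chosen in any way subject to $W(t)\preceq cN$, where $0<c<2$. If each node uses a nonzero block in at most $k$ of the first $T$ iterations, then

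$$\sqrt{\frac{e(T)}{e(0)}}\ \ge\ \frac{1-\rho}{1+\rho},\qquad \rho:=\frac{c\,k}{(2-c)\,\kappa_{\rm loc}}.\tag{9}$$

For a randomized method, (9) holds in expectation if $k$ bounds the expected count of each node.

*Proof:* If $c'N\preceq W\preceq cN$, Lemma 1 gives $c'\le W[w]\le cS[w]=c/\kappa_{\rm loc}$. On the other hand, $S$ is decentralized and $N/\kappa_{\rm loc}\preceq S\preceq\omega N$. This proves the first claim.

For the second, let $u(t):=x(t)-x^*\in\mathcal U$. Then $u(0)=w$, $e(t)=\frac12\|u(t)\|_Q^2$, and $u(t+1)=u(t)-Q^{-1}W(t)u(t)$. The operator $Q^{-1}W(t)$ is self-adjoint on $\mathcal U$ in the $Q$ inner product, with spectrum in $[0,c]$. Hence

$$\|u(t+1)\|_Q^2\le\|u(t)\|_Q^2-(2-c)W(t)[u(t)].$$

Put $\zeta:=\|u(T)\|_Q\le1$ and $\hat\rho:=\sum_{t<T}W(t)[w]/(2-c)$. By Cauchy–Schwarz,

$$1-\zeta\le w^TQ\,(u(0)-u(T))=\sum_{t<T}w^TW(t)u(t)\le\sqrt{\hat\rho\,(1-\zeta^2)}.$$

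It follows that $\zeta\ge(1-\hat\rho)/(1+\hat\rho)$. By Lemma 1, each nonzero block of node $i$ contributes at most $cN_i[w]$ to $\sum_tW(t)[w]$, so $\hat\rho\le\rho$. In the randomized case $\mathbb E\hat\rho\le\rho$, and Jensen's inequality applies. ∎

The condition $c<2$ is the usual stability margin of a gradient step. Theorem 1 shows that, under it, halving $\sqrt e$ takes $\Omega(\kappa_{\rm loc})$ updates per node, even if the blocks are chosen with full knowledge of the problem and of the current iterate.

**Remark 1.** The step sizes of [1, Theorem 1] are covered. In the notation of that paper, $\sum_iH^i\preceq\epsilon\Delta I$ with $\epsilon<\Gamma\mu/(n\Delta^2)$ and $\Gamma<\Delta$. Since $A^TA\preceq(2n/\mu)N$, one may take $c=2\Gamma/\Delta$.

Small steps can also be forced by the secant condition itself. For a variation $w$ of $x$, that condition gives $Ww=Qw$, hence $W[w]=1$. By Lemma 1, $Q^{-1}W$ then has an eigenvalue of at least $\kappa_{\rm loc}$, and a stable step size for $W$ is below $2/\kappa_{\rm loc}$.

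### A. Dependence on the network

Call the network *$p$-covered* if every set of at most $p+1$ nodes is contained in some view. The worst case of (7) is

$$K_p(\kappa):=\sup\{\kappa_{\rm loc}:\ I\preceq Q_a\preceq\kappa I\text{ for all }a\}.$$

Its growth is described by a constant that depends only on $\mathcal G$ and $p$:

$$\begin{aligned}\sigma_p:=\max_{v,z\in\mathbb R^{np}}\ &(v^Tz)^2\\ \text{s.t. }\ &v\in\mathcal Y,\quad\|v\|\le1,\quad D[z]\le1,\\ &v_a^T(z_i-z_a)=0\ \text{ whenever }a\in V_i.\end{aligned}\tag{10}$$

The maximum is attained because adding a constant to $z$ changes nothing.

**Theorem 2.** Consider any connected network and any dimension $p$.

1. If the network is $p$-covered, then $N$ is decentralized for all positive definite $Q_1,\dots,Q_n$.
2. For all $\kappa\ge1$ we have $K_p(\kappa)\ge\sigma_p\kappa$. Moreover, $\sigma_p>0$ if and only if the network is not $p$-covered.

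*Proof:* For the first claim we use Jacobi's expansion of a least squares residual, familiar from volume sampling [18]. Stack the matrices $Q_a^{1/2}$ into $X\in\mathbb R^{np\times p}$, and stack the vectors $Q_a^{1/2}x_a$ into $b$. Then $N[x]=\min_z\|Xz-b\|^2$. The Schur complement and Cauchy–Binet formulas give

$$N[x]=\frac{\det\big([X\ b]^T[X\ b]\big)}{\det(X^TX)}=\frac{1}{\det\sum_aQ_a}\sum_{|F|=p+1}\big(\det[X\ b]_F\big)^2,\tag{11}$$

where $F$ runs over sets of rows. Each minor is a linear function of $x$. Its rows come from at most $p+1$ nodes, which lie in some view $V_i$. If $x_a=z$ on $V_i$, then $b_F=X_Fz$ and the minor vanishes. Every term of (11) is therefore $i$-local for some $i$.

For the second claim, let $(v,z)$ attain (10). Set $Q_a=I+(\kappa-1)v_av_a^T/\|v_a\|^2$, with $Q_a=I$ if $v_a=0$. Let $x_a$ be the mean of $z_i$ over $i\in V_a$. For $a\in V_i$, the difference $x_a-z_i$ is orthogonal to $v_a$, so its $Q_a$-norm is its Euclidean norm. Using $z_i$ in (5) for the view $V_i$ gives

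$$S[x]\le\sum_a\sum_{i\in V_a}\|x_a-z_i\|^2=D[z]\le1.$$

Also $v^Tx=v^Tz$ and $\|v\|_{Q^{-1}}^2\le1/\kappa$, so (6) gives $N[x]\ge\sigma_p\kappa$. Hence $K_p(\kappa)\ge\sigma_p\kappa$.

On a $p$-covered network, the first claim and Theorem 1 give $K_p\le1$, which forces $\sigma_p=0$.

Otherwise some set $\mathcal T$ of $k+1$ nodes, with $1\le k\le p$, lies in no view. Let $v_a$, $a\in\mathcal T$, be the first $k$ coordinate vectors and the negative of their sum, and let $v_a=0$ elsewhere. Any proper subset of these $k+1$ vectors is linearly independent. For each $i$ we can thus choose $z_i$ with $v_a^Tz_i=1$ for all $a\in\mathcal T\cap V_i$. The equality constraints in (10) hold and $v^Tz=k+1$. Rescaling $v$ and $z$ shows that $\sigma_p>0$. ∎

Theorems 1 and 2 give the dichotomy. Either the best decentralized matrix has condition number exactly one for every instance, or the worst case is of order $\kappa$, as it is without curvature information. The next result quantifies the second case.

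**Theorem 3.** Consider any connected network and any dimension $p$.

1. $\lim_{\kappa\to\infty}K_p(\kappa)/\kappa=\sigma_p$.
2. $\chi/48-2\le\sigma_1\le\sigma_2\le\dots\le\chi$.
3. Let $J:=I-\mathbf 1\mathbf 1^T/n$ and $R:=(D^+)^{1/2}$. Let $\mathcal P$ be the set of real $n\times n$ matrices with unit row sums and $P_{ai}=0$ for $i\notin V_a$. If $p\ge n-1$, then, in the spectral norm,

$$\sigma_p=\min_{P\in\mathcal P}\|JPR\|^2.\tag{12}$$

*Proof:* See Appendix A. ∎

In particular, once $\chi\ge192$ we have $\kappa\chi/96\le K_p(\kappa)\le\kappa\chi$, whatever the degrees and the dimension. The penalties for poor conditioning and poor connectivity then multiply.

**Remark 2.** A network of diameter at least five is never $p$-covered. On smaller networks the dimension matters. A view of the hexagon omits only the opposite node, so the hexagon is $p$-covered exactly when $p\le4$.

For $p\ge5$ its slope is $\sigma_p=1/120$. Indeed, $D=\frac{24}5J$. If $\Pi$ exchanges opposite nodes, every $P\in\mathcal P$ has $\operatorname{tr}(JPJ\Pi)=\operatorname{tr}(P\Pi)-1=-1$. Hence $\|JPJ\|\ge1/5$, with equality at $P=(\mathbf 1\mathbf 1^T-\Pi)/5$.

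This threshold comes from the semidefiniteness of the blocks. Any three nodes of the hexagon share a view, so the identity $N[x]=\sum_{a,b}(x_a-x_1)^TN_{ab}(x_b-x_1)$, with $N_{ab}$ the blocks of $N$, splits $N$ into possibly indefinite local pieces in every dimension.

## IV. Nodewise BFGS

We now attain $\kappa_{\rm loc}$ without Hessians. D-BFGS fits secant conditions to truncated vectors, whose inner product need not be positive [1, Remark 2 and Assumption 2]. We instead follow the partitioned updating of Griewank and Toint [19] and let node $a$ keep a matrix $B_a\in\mathbb R^{p\times p}$ that models $\nabla^2\phi_a$. The neighborhood block is assembled from these matrices when it is needed.

At each iteration a node $i$ is drawn uniformly and independently. With $V=V_i$, it computes

$$z=\Big(\sum_{a\in V}B_a^{-1}\Big)^{-1}\sum_{a\in V}B_a^{-1}x_a,\qquad d_a=B_a^{-1}(z-x_a)\quad(a\in V),\tag{13}$$

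and sets $d_a=0$ outside $V$. Then $d\in\mathcal Y$ and $\delta:=-x^Td=\sum_ad_a^TB_ad_a$. Given a step size $\alpha$, each node with $d_a\ne0$ forms the variations $s=\alpha d_a$ and $r=\nabla\phi_a(y_a+s)-x_a$, and updates

$$B_a\leftarrow B_a+\frac{rr^T}{r^Ts}-\frac{B_ass^TB_a}{s^TB_as}.\tag{14}$$

Strong convexity of $\phi_a$ gives $r^Ts>0$. The update is therefore always defined, keeps $B_a\succ0$, and enforces the secant condition $B_as=r$.

As a safeguard we also try the block gradient step of [14]. It is $d'_a=\mu(\bar x-x_a)$ on $V$ and zero elsewhere, where $\bar x$ is the mean of $x_a$ over $V$.

> **Algorithm 1: Nodewise BFGS**
>
> **Require:** $y(0)\in\mathcal Y$ and $B_a=I/L$ for all $a$. For $t=0,1,2,\dots$:
>
> 1. Draw a node $i$, set $V=V_i$, and compute $d$ [cf. (13)] and $d'$.
> 2. Take the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\Phi(y(t)+\alpha d)\le\Phi(y(t))-\alpha\delta/4$.
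> 3. Update $B_a$ at each node with $d_a\neq0$ [cf. (14)].
> 4. Let $y(t+1)$ be whichever of $y(t)+\alpha d$ and $y(t)+d'$ has the smaller value of $\Phi$.

The comparisons in Steps 2 and 4 involve only the functions $\phi_a$ with $a\in V$, so they are local to the view. Node $i$ can maintain copies of the $B_a$ in its view from the pairs $(s,r)$, so only vectors and scalars need to be sent. Each trial point costs one maximization (2) at every node of the view. Hence $n$ iterations use more maximizations than one D-BFGS iteration, by a factor of at most $\omega$ per trial point.

**Remark 3.** On quadratics, Algorithm 1 is subject to Theorem 1 with $c=3/2$. Either candidate step $s\in\mathcal Y$ satisfies $\|s\|_{Q^{-1}}^2\le-\frac32x^Ts$. If it is nonzero, it equals $-W^ix$ for the $i$-local matrix $W^i=ss^T/(-x^Ts)$, and (6) gives $W^i\preceq\frac32N$.

## V. Convergence Analysis

Assumption 1 is in force throughout this section. The error $e(t)$ is nonincreasing, and we assume $e(0)>0$. Define

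$$\eta_t:=M\sqrt{2e(t)}/\mu^{3/2},\qquad\Omega_t:=\{y\in\mathcal Y:\Phi(y)\le\Phi(y(t))\}.$$

On the convex set $\Omega_t$, inequality (3) gives $\|\nabla^2f_a(x_a)+Q_a\|\le\mu\eta_t$. Consequently,

$$(1+\eta_t)^{-1}Q_a^{-1}\preceq\nabla^2\phi_a(y_a)\preceq(1+\eta_t)Q_a^{-1}\qquad(y\in\Omega_t).\tag{15}$$

Expanding $\Phi$ from $y(t)$ to $y^*$ and using (15) and (6) yields

$$e(t)\le\tfrac12(1+\eta_t)N[x(t)].\tag{16}$$

We begin by showing that the method keeps the first order guarantee.

**Lemma 2.** Algorithm 1 satisfies $\mathbb Ee(t)\le\big(1-\frac1{n\kappa\chi}\big)^te(0)$ and $\mathbb E\sum_t\eta_t\le2n\kappa\chi\eta_0$.

*Proof:* The step $d'$ lowers $\Phi$ by at least $\frac\mu2\sum_{a\in V}\|x_a-\bar x\|^2$, whose mean over $i$ is $\frac{\mu}{2n}D[x]$. Strong convexity gives $e(t)\le\frac L2\min_z\sum_a\|x_a-z\|^2\le\frac{L\chi}2D[x]$. This proves the first bound. The second follows from Jensen's inequality and a geometric sum. ∎

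For a node with $d_a\ne0$, we measure the accuracy of $B_a$, before its update, by

$$q_a:=\frac{d_a^TB_ad_a}{\|d_a\|_{Q_a^{-1}}^2}\ \le\ \bar q_a:=\frac{\|B_ad_a\|_{Q_a}^2}{d_a^TB_ad_a}.$$

The inequality is Cauchy–Schwarz. Summing over these nodes, define $\theta_t\ge0$ by

$$\theta_t^2:=\eta_t+\sum_a(\bar q_a-1-\ln q_a).$$

Every summand is nonnegative. We bound the total with the potential of Byrd and Nocedal [20], weighted by the Hessian at the solution as in [21].

**Lemma 3.** Algorithm 1 satisfies

$$\mathbb E\sum_t\theta_t^2\le C_0:=n\,(p\ln\kappa+5\omega\kappa\chi\eta_0).$$

*Proof:* Let $\psi_a:=\operatorname{tr}(Q_aB_a)-\ln\det(Q_aB_a)-p\ge0$. Initially $\psi_a\le p\ln\kappa$, since the eigenvalues of $Q_a/L$ lie in $[1/\kappa,1]$. The update (14) multiplies $\det B_a$ by $r^Ts/s^TB_as$, so it changes $\psi_a$ by

$$\left(\frac{\|r\|_{Q_a}^2}{r^Ts}-1-\ln\frac{r^Ts}{\|s\|_{Q_a^{-1}}^2}\right)-(\bar q_a-1-\ln q_a).$$

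By Step 2, the segment from $y(t)$ to $y(t)+\alpha d$ lies in $\Omega_t$. Thus $r$ is the product of $s$ with an averaged Hessian that obeys (15), and the first bracket is at most $\eta_t+\ln(1+\eta_t)\le2\eta_t$. Summing over nodes and iterations gives

$$\sum_t\theta_t^2\le np\ln\kappa+(2\omega+1)\sum_t\eta_t.\tag{17}$$

Lemma 2 and $\omega\ge2$ complete the proof. ∎

The matrices $B_a$ need not converge. A small $\theta_t$ is enough for nearly the progress of an exact solve on the view.

**Lemma 4.** Suppose $e(t)>0$, and let $\gamma_t:=N_V[x(t)]/N[x(t)]$. Then

$$e(t)-e(t+1)\ge(1-6\theta_t)\,\gamma_t\,e(t).$$

*Proof:* Drop the index $t$. The claim is trivial if $\theta\ge1/6$. It is also trivial if $d=0$, because then $\gamma=0$. Assume neither holds.

For $\xi=q_a$ or $\xi=\bar q_a$,

$$(\sqrt\xi-1)^2\le\xi-1-\ln\xi\le\bar q_a-1-\ln q_a\le\theta^2.$$

Hence $(1-\theta)^2\le q_a\le\bar q_a\le(1+\theta)^2$. Since $z-x_a=B_ad_a$ on $V$, we obtain

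$$(1+\eta)\|d\|_{Q^{-1}}^2\le\frac{1+\theta^2}{(1-\theta)^2}\,\delta\le(1+3\theta)\delta,\qquad N_V[x]\le(1+\theta)^2\delta.$$

As long as $y+\alpha d\in\Omega_t$, (15) gives

$$\Phi(y+\alpha d)\le\Phi(y)-\alpha\delta+\tfrac12\alpha^2(1+3\theta)\delta.$$

The right side is strictly below $\Phi(y)$ for $0<\alpha\le1$, so the ray cannot leave $\Omega_t$ before $\alpha=1$. The unit step therefore lowers $\Phi$ by at least $\frac12(1-3\theta)\delta\ge\delta/4$ and is accepted in Step 2. By (16), the decrease is at least

$$\frac{1-3\theta}{(1+\theta)^2(1+\theta^2)}\,\gamma e\ge(1-6\theta)\gamma e.\qquad∎$$

**Theorem 4.** Consider Algorithm 1 from any starting point. For $\varepsilon\in(0,1)$, let $\tau$ be the first iteration with $e(\tau)\le\varepsilon e(0)$, and let $\bar\kappa:=\max\{1,\kappa_{\rm loc}\}$. The expected number of updates per node satisfies

$$\frac{\mathbb E\tau}{n}\le1+\Big(\sqrt{\bar\kappa\ln(1/\varepsilon)}+6\sqrt{C_0}\Big)^2.\tag{18}$$

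For quadratic functions, $C_0=np\ln\kappa$.

*Proof:* For $t<\tau$ put $\xi_t:=\min\{1,\bar\kappa\gamma_t\}$. By (7), the $n$ possible values of $\bar\kappa\gamma_t$ sum to at least one, and this remains true after truncation. The conditional mean of $\xi_t$ given the past is thus at least $1/n$, so $\mathbb E\sum_{t<\tau}\xi_t\ge\mathbb E\tau/n$.

Lemma 4 and the monotonicity of $e$ give

$$\bar\kappa\ln\frac{e(t)}{e(t+1)}\ge(1-6\theta_t)\xi_t.$$

Fix $T<\tau$, and let $X:=\sum_{t<T}\xi_t$ and $\Theta:=\sum_t\theta_t^2$. Since $\xi_t^2\le\xi_t$, summation and Cauchy–Schwarz give $\bar\kappa\ln(1/\varepsilon)\ge X-6\sqrt{X\Theta}$. Hence

$$\sqrt X\le\sqrt{\bar\kappa\ln(1/\varepsilon)}+6\sqrt\Theta.$$

The final iteration adds at most one to $X$. Take expectations, and apply Jensen's inequality and Lemma 3. ∎

Theorem 4 shows that $\kappa$ enters only through $\kappa_{\rm loc}$ and an additive cost that does not depend on the accuracy. By Theorem 1, the factor $\kappa_{\rm loc}$ is unavoidable on every quadratic instance.

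Backtracking also has only an additive cost. It occurs only when $\theta_t\ge1/6$, hence in at most $36\Theta$ iterations. By (15), Step 2 accepts any $\alpha\le\min_aq_a/(1+\eta_t)$, and this threshold is at least $\exp(-1-\theta_t^2)$. The expected total number of halvings is therefore $O(C_0)$.

On $p$-covered networks all nodes can act at once.

**Corollary 1.** Consider a $p$-covered network, and run Algorithm 1 with $V=\mathcal V$ at every iteration. The resulting method has the form (4), and for all $T\ge1$,

$$e(T)\le\Big(\frac{36\,C_1}{T}\Big)^{T/2}e(0),\qquad C_1:=n\,(p\ln\kappa+5\kappa\eta_0).$$

*Proof:* The directions $d$ and $d'$ equal $-Nx$ with $Q_a$ replaced by $B_a^{-1}$ and by $\mu I$, respectively. Both matrices are decentralized by Theorem 2.

The proof of Lemma 2 now gives $e(t)\le(1-1/\kappa)^te(0)$, so (17) with $n$ in place of $\omega$ gives $\sum_t\theta_t^2\le C_1$. Lemma 4 with $\gamma_t=1$ gives $e(t+1)\le6\theta_te(t)$. Multiply these bounds and apply the inequality of arithmetic and geometric means. ∎

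By (11), the block of node $i$ in this variant depends only on the $B_a$ in its view and on a common determinant. That determinant and the values of $\Phi$ are network-wide scalars. We make no claim that (11) is cheap to evaluate. The corollary shows that halving the error of a quadratic takes $O(1+np\ln\kappa)$ iterations on one side of the dichotomy, against $\Omega(\kappa)$ in the worst case on the other.

## VI. Ridge Regression on a Cycle

The worst case leaves open how typical instances behave. Consider the 4-regular cycle used in the experiments of [1], where $V_i=\{i-4,\dots,i+4\}$. Give each node a ridge regression objective with $m$ samples, so that

$$Q_a=\mu I+X_a^TX_a,\qquad 0<\mu\le\tfrac12,$$

where the $X_a\in\mathbb R^{m\times p}$ have independent standard normal entries. Consecutive views share $8m$ samples.

**Proposition 1.** Fix $m$, $p$ and $\mu$, and let $n\to\infty$. Almost surely, the lower and upper limits of $\kappa_{\rm loc}/n^2$ are within constant factors, depending only on $m$ and $p$, of

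$$\begin{cases}1,&p\le8m-2,\\ \ln(1/\mu),&p=8m-1,\\ \mu^{-1/2},&p=8m,\\ \mu^{-1},&p\ge8m+1.\end{cases}$$

In the first case, with probability at least $0.99$, $\kappa_{\rm loc}=O(n^2)$ simultaneously for all $\mu$.

*Proof:* See Appendix B. ∎

Neighborhood curvature thus removes the dependence on $\mu$ exactly when consecutive views share at least $p+2$ samples.

For example, let $m=1$ and $2\le p\le6$. On the event in Proposition 1, Algorithm 1 needs $O(n^2\ln(1/\varepsilon)+n\ln\kappa)$ updates per node. For fixed data with $n>p$, the dual Hessian $AQ^{-1}A^T$ has an eigenvalue of at least $1/\mu$, while its smallest nonzero eigenvalue stays bounded as $\mu\to0$. The guarantees for dual descent and accelerated dual descent [9] therefore grow like $\mu^{-1}$ and $\mu^{-1/2}$, whereas ours grows like $\ln(1/\mu)$.

## VII. Conclusions

We determined what sums of positive semidefinite neighborhood blocks can do for the dual of a consensus problem. They reproduce Newton's method when every $p+1$ nodes share a view, and otherwise their worst case is linear in the condition number. On each instance their limit is $\kappa_{\rm loc}$, which nodewise BFGS reaches from secant information alone.

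The lower bounds concern the update (4) and do not apply to methods with momentum or with additional tracking variables. Whether a local secant method with momentum can attain $\sqrt{\kappa_{\rm loc}}$ with an additive learning cost remains open.

## Appendix A: Proof of Theorem 3

*Claim 1.* By Theorem 2, only the upper limit needs proof. Take a sequence of instances with $I\preceq Q_a\preceq\kappa I$ and $\kappa\to\infty$, along which $\kappa_{\rm loc}/\kappa$ tends to $\limsup K_p(\kappa)/\kappa$.

For each instance choose $x$ with $S[x]=1$ and $N[x]=\kappa_{\rm loc}$. Let $z_i$ attain (5) for $V_i$, and translate $x$ so that $\sum_iz_i=0$. Then

$$D[z]\le\sum_a\sum_{i\in V_a}\|z_i-x_a\|^2\le S[x]=1.$$

Put $v:=Nx/\sqrt{\kappa\kappa_{\rm loc}}\in\mathcal Y$. We have $\|v\|_{Q^{-1}}^2=1/\kappa$, so $\|v\|\le1$. Moreover,

$$v^Tx=\sqrt{\kappa_{\rm loc}/\kappa},\qquad|v_a^T(x_a-z_i)|\le\kappa^{-1/2}\quad(a\in V_i).$$

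The pairs $(v,z)$ are bounded. Any limit point is feasible in (10) and has value $\lim\kappa_{\rm loc}/\kappa$, which is therefore at most $\sigma_p$.

*Claim 2.* Padding with zeros gives $\sigma_p\le\sigma_{p+1}$, and Cauchy–Schwarz gives $\sigma_p\le\chi$. For the lower bound we use Maz'ya's dyadic truncation [22].

Suppose a function $f:\mathcal V\to\mathbb R$ takes one value throughout the views of $j$ nodes, and a value larger by $h$ throughout the views of $j$ other nodes. Taking $v=\pm1/\sqrt{2j}$ on these nodes in (10) gives

$$h^2j\le2\sigma_1D[f].\tag{19}$$

Take an eigenvector of $D$ with eigenvalue $1/\chi$, subtract a median, and split the result into positive and negative parts. By (8), the values of $D$ on the two parts sum to at most its value on the whole. One of the parts, after scaling, is thus a function $u\ge0$ that vanishes on at least $n/2$ nodes and satisfies $D[u]=1$ and $\|u\|^2\ge\chi$.

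Let $\ell_a:=\min_{V_a}u$ and $o_a:=\max_{V_a}u-\ell_a$. The view $V_a$ contributes at least $o_a^2/2$ to (8), so $\|o\|^2\le2$. Since $u\le\ell+o$, it follows that $\|\ell\|^2\ge\chi/2-2$.

For $k\in\mathbb Z$, let $f^k$ be $u$ clipped to $[2^k,2^{k+1}]$. By (8), $\sum_kD[f^k]\le1$. The function $f^k$ equals $2^{k+1}$ on $V_a$ if $\ell_a\ge2^{k+1}$, which happens for at most $n/2$ nodes. It equals $2^k$ on $V_a$ if $u_a=0$ and $o_a\le2^k$, which happens for at least $n/2-\#\{a:o_a>2^k\}$ nodes. Thus (19) gives

$$4^k\big(\#\{a:\ell_a\ge2^{k+1}\}-\#\{a:o_a>2^k\}\big)\le2\sigma_1D[f^k].$$

Summing over $k$ yields

$$2\sigma_1\ge\frac{\|\ell\|^2}{12}-\frac43\|o\|^2\ge\frac{\chi}{24}-\frac{17}6,$$

which implies the claim.

*Claim 3.* Regard $v$ and $z$ as $n\times p$ matrices with the Frobenius inner product, and let $\varsigma:=\min_{P\in\mathcal P}\|JPR\|$. If $(v,z)$ is feasible in (10) and $P\in\mathcal P$, then

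$$\langle v,z\rangle=\langle v,Pz\rangle=\langle v,JPR\,D^{1/2}z\rangle,$$

because $Jv=v$, $JP=JPJ$ and $J=RD^{1/2}$. Hence $\sigma_p\le\varsigma^2$.

Conversely, $\{JPR:P\in\mathcal P\}$ is an affine space. By Hahn–Banach there is a matrix $Y$ of nuclear norm at most one with $\langle Y,JPR\rangle=\varsigma$ for all $P\in\mathcal P$. The singular value decomposition gives $JYJ=vu^T$, where $v,u\in\mathbb R^{n\times(n-1)}$ have Frobenius norm at most one and $Jv=v$.

With $z:=Ru$ we have $D[z]\le1$ and $\langle v,Pz\rangle=\varsigma$ for all $P\in\mathcal P$. The choice $P=I$ gives $\langle v,z\rangle=\varsigma$. Moving the unit entry of row $a$ to a column $i\in V_a$ gives $v_a^T(z_i-z_a)=0$. Therefore $\sigma_{n-1}\ge\varsigma^2$. ∎

## Appendix B: Proof of Proposition 1

Let $G_i:=\sum_{a\in V_i\cap V_{i+1}}Q_a$. By rotation invariance, $\mathbb EG_i^{-1}=\beta I$ for a scalar $\beta$. The $G_i$ have finite range of dependence, so the strong law of large numbers applies on arcs of length proportional to $n$. We show that $\kappa_{\rm loc}$ has order $n^2\beta$ and then estimate $\beta$.

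*Upper bound.* Given $x$, let $z_i$ attain (5) for $V_i$. Then $\|z_{i+1}-z_i\|_{G_i}^2\le2N_i[x]+2N_{i+1}[x]$. By Cauchy–Schwarz, $\|z_a-z_1\|^2\le4S[x]\sum_i\operatorname{tr}G_i^{-1}$. Since

$$N[x]\le2\sum_a\|x_a-z_a\|_{Q_a}^2+2\sum_a\|z_a-z_1\|_{Q_a}^2,$$

we obtain

$$\kappa_{\rm loc}\le2+8\Big(\sum_a\operatorname{tr}Q_a\Big)\Big(\sum_i\operatorname{tr}G_i^{-1}\Big)=(8+o(1))\,n^2p^2(m+\mu)\beta.\tag{20}$$

*Lower bound.* Cut the cycle into four nearly equal arcs. Let $x$ be zero on the first arc and a unit vector $\zeta$ on the third. On each of the other two, interpolate by $x_{i+1}-x_i=\pm G_i^{-1}\Sigma^{-1}\zeta$, where $\Sigma$ is the sum of $G_i^{-1}$ over that arc. Then

$$\sum_i\|x_{i+1}-x_i\|_{G_i}^2=\frac{8+o(1)}{n\beta}.$$

Each of the eight differences $x_a-x_i$ with $i\in V_a\setminus\{a\}$ is a sum of at most four increments inside $V_a$. Hence

$$S[x]\le\sum_a\sum_{i\in V_a}\|x_a-x_i\|_{Q_a}^2\le32\sum_i\|x_{i+1}-x_i\|_{G_i}^2.$$

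The first and third arcs give $N[x]\ge(1-o(1))nm/8$. Therefore $\kappa_{\rm loc}\ge(1-o(1))n^2m\beta/2048$.

*Order of $\beta$.* We have $p\beta=\mathbb E\operatorname{tr}(8\mu I+Z^TZ)^{-1}$, where $Z$ is an $8m\times p$ standard normal matrix. If $p>8m$, then $Z^TZ$ is singular and $\beta\asymp1/\mu$.

Otherwise the trace is within constant factors of $\min\{1/\mu,\operatorname{tr}(Z^TZ)^{-1}\}$. Each diagonal entry of $(Z^TZ)^{-1}$ is the reciprocal of the squared distance from one column to the span of the others. That squared distance is a chi-square variable $\xi$ with $k=8m-p+1$ degrees of freedom. Thus

$$\beta\asymp\mathbb E\min\{1/\mu,1/\xi\}\asymp1+\int_\mu^1t^{k/2-2}\,dt,$$

which gives the other three cases.

Finally, the first inequality in (20) remains valid if we put $\mu=0$ in $G_i$ and $\mu=1/2$ in $Q_a$. For $k\ge3$ both sums then have expectation $O(n)$, and Markov's inequality gives the uniform statement. ∎
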